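# A Scaling Proof of the Asymptotic Optimality of Bernoulli Perturbations in Simultaneous Perturbation Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The simultaneous perturbation stochastic approximation (SPSA) algorithm leaves the distribution of its random perturbations to the user. Sadegh and Spall identified the symmetric Bernoulli form as asymptotically optimal, both for the mean square error and for the probability that the error lies in a given region. This note derives both conclusions from one identity: if a non-Bernoulli distribution gives the limiting error $Z$, then an explicit Bernoulli distribution gives the limiting error $\lambda Z$ with $0<\lambda<1$. The mean square error result follows whenever $Z$ is not identically zero. The probability result follows from a set inclusion, for nonsingular covariance and every region of finite positive volume that is star-shaped about zero. A planar example shows that some condition on the shape is needed, since the probability result is false for arbitrary bounded symmetric regions.

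***Index Terms*—** Bernoulli distribution, perturbation design, scaling, SPSA, star-shaped region, stochastic approximation.

## I. INTRODUCTION

Suppose that a loss function $L(\theta)$, $\theta\in\mathbb R^p$, is to be minimized from noisy measurements of its values. The SPSA algorithm [1] estimates the whole gradient from two measurements taken along a random direction. Sadegh and Spall [2] asked how the components of this direction should be distributed. Working with the limiting distribution of the error, they concluded that a symmetric Bernoulli distribution must be used, whether one minimizes the mean square error (MSE) or maximizes the probability of a bounded symmetric region. The result is asymptotic; see [3] for small-sample comparisons.

The proof in [2], the only one known to us, *holds the covariance fixed and reduces the bias*. For the MSE, a short calculation finishes the argument. For the probability criterion, one must also know that a Gaussian distribution gives more mass to the region when its mean moves toward zero. This step is not proved in [2]. For symmetric convex regions it is a strict form of Anderson's inequality [4], which Anderson derived from the Brunn–Minkowski inequality. For other symmetric regions it can fail.

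We instead *reduce the bias and the standard deviation by the same factor*. The entire error vector then contracts toward zero, and both criteria improve for that one reason. No inequality for translated Gaussian distributions is needed, and neither is a bias–variance decomposition or a separate treatment of zero bias. The probability result is obtained, for nonsingular covariance, on all star-shaped regions of finite positive volume. These include every region for which the step in [2] is valid for all means and covariances (Remark 2). The literal statement of [2, Proposition 2], for all bounded symmetric regions, is false (Proposition 3).

The use of the Schwarz inequality below is taken from [2]. The scaling device is familiar in kernel smoothing, where it underlies the canonical kernels of Marron and Nolan [5]. The closest form of it that we know is that of Armstrong and Kolesár [6, Theorem 2.1], who build on [7]. They compare scalar kernel estimators at equal ratios of bias to standard deviation and find that relative efficiency is the same for all criteria homogeneous of degree one. What is added here is the application to the vector error of SPSA and the resulting treatment of the probability criterion.

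Section II states the problem, and Section III contains the proof. Section IV gives a numerical illustration and the counterexample, neither of which is needed for the proof. Section V concludes.

## II. PROBLEM FORMULATION

The SPSA iteration is

$$
\hat\theta_{k+1}=\hat\theta_k-a_k\,\frac{y_k^{(+)}-y_k^{(-)}}{2c_k}\,\bigl(\Delta_{k1}^{-1},\dots,\Delta_{kp}^{-1}\bigr)^{\top},
$$

where $a_k=a/k^\alpha$, $c_k=1/k^\gamma$, and $y_k^{(\pm)}$ are noisy measurements of $L(\hat\theta_k\pm c_k\Delta_k)$. As in [2], the $\Delta_{ki}$ are independent copies of one random variable $\Delta$, whose distribution $P$ is to be chosen. It is *allowable* if $\Delta$ is bounded and symmetric about zero, and $E|\Delta|^{-2-\delta}<\infty$ for some $\delta>0$. Write

$$
\xi^2=E(\Delta^2),\qquad \rho^2=E(\Delta^{-2}).
$$

We keep the setting of [2, Section II], in which the loss, noise, and gains are such that the limit theorem [1, Proposition 2] applies to each allowable $P$. With $\theta^*$ the minimizer and $\beta=\alpha-2\gamma$, that theorem states that

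$$
k^{\beta/2}(\hat\theta_k-\theta^*)\ \xrightarrow{\ \rm dist\ }\ Z_P\sim N(\xi^2d,\ \rho^2D). \tag{1}
$$

The vector $d$ and the matrix $D$ do not depend on $P$. The matrix $D$ is positive definite when the limiting variance $\sigma^2$ of the difference of the two noise terms is positive.

Both criteria of [2] are defined in terms of $Z_P$. Thus (1) serves only to pose the problem, and nothing else about the algorithm enters the proofs. For the symmetric Bernoulli distribution $\Delta=\pm b$, $b>0$, we denote the limit by

$$
Z_b\sim N(b^2d,\ b^{-2}D). \tag{2}
$$

## III. OPTIMAL CHOICE OF RANDOM PERTURBATIONS

Fix an allowable distribution $P$ that is not symmetric Bernoulli, and set

$$
\lambda=(\xi^2\rho^2)^{-1/3},\qquad b=\xi\sqrt\lambda . \tag{3}
$$

*Lemma 1:* We have $0<\lambda<1$, and $Z_b$ has the same distribution as $\lambda Z_P$.

*Proof:* Since $P$ is symmetric and not Bernoulli, $|\Delta|$ is not almost surely constant. The Schwarz inequality for $|\Delta|$ and $|\Delta|^{-1}$ is therefore strict, so $\xi^2\rho^2>1$ and $\lambda<1$. By (3), $b^2=\lambda\xi^2$ and $b^{-2}=\lambda^2\rho^2$. Hence (2) is $N(\lambda\xi^2d,\lambda^2\rho^2D)$, the distribution of $\lambda Z_P$. □

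### A. MSE

The first criterion, to be minimized, is $\mathrm{MSE}=E\|Z_P\|^2$.

*Proposition 1:* Suppose that $d$ and $D$ are not both zero. Then $\pm b$ gives a strictly smaller MSE than $P$. Hence any allowable distribution that minimizes the MSE is symmetric Bernoulli.

*Proof:* By Lemma 1, $E\|Z_b\|^2=\lambda^2E\|Z_P\|^2<E\|Z_P\|^2$. □

*Remark 1:* If $K_1=\operatorname{trace}D$ and $K_2=d^\top d$ are positive, the MSE of $\pm u$ is $K_1u^{-2}+K_2u^4$, which has its unique minimum at $u=(K_1/2K_2)^{1/6}$. Proposition 1 thus recovers the unique optimal distribution given in [2, Remark 1].

### B. Probability Criterion

The second criterion, to be maximized, is $J=\Pr(Z_P\in V)$ for a Borel set $V\subset\mathbb R^p$ of tolerable errors. Call $V$ *star-shaped* if, for each $0<t<1$, we have $tV\subset V$ up to a set of volume zero. In words, a tolerable error remains tolerable when it is scaled down. Every convex set containing zero is star-shaped, including the ball $\|z\|\le A$ singled out in [2].

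*Proposition 2:* Suppose that $D$ is positive definite and that $V$ is star-shaped with $0<\operatorname{vol}V<\infty$. Then $\pm b$ gives a strictly larger $J$ than $P$. Hence any allowable distribution that maximizes $J$ is symmetric Bernoulli.

*Proof:* The set $\lambda^{-1}V$ contains $V$ up to a null set and has the strictly larger volume $\lambda^{-p}\operatorname{vol}V$. Since $Z_P$ has an everywhere positive density, Lemma 1 gives

$$
\Pr(Z_b\in V)=\Pr(Z_P\in\lambda^{-1}V)>\Pr(Z_P\in V).\qquad\square
$$

This completes the proof of both results. The next two remarks compare the hypotheses with those of [2].

*Remark 2:* The argument in [2], which is asserted for all $d\ne0$ and $D$, requires the bounded region $V$ to satisfy

$$
\Pr(tx+G\in V)\ \ge\ \Pr(x+G\in V),\qquad 0<t<1, \tag{4}
$$

for all $x$ and all nonsingular centered Gaussian vectors $G$. Take $G\sim N(0,\varepsilon^2I)$ and let $\varepsilon\to0$. Gaussian smoothings of the indicator $\mathbf 1_V$ converge to it almost everywhere, so (4) gives $\mathbf 1_V(tx)\ge\mathbf 1_V(x)$ for almost every $x$. Thus every region satisfying (4) is star-shaped.

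The converse fails. For the symmetric star-shaped set $\{|z_2|\le|z_1|\le1\}$ and $x=(1/2,0)^\top$, the right side of (4) is close to $1$ when $\varepsilon$ is small. As $t\to0$, the left side tends to a value no larger than $1/2$. Proposition 2 therefore covers strictly more regions than the earlier argument.

*Remark 3:* The nondegeneracy conditions are implicit in [2], since they exclude ties. If $V$ has volume zero and $D$ is positive definite, then $J=0$ for every $P$. If $\sigma^2=0$, then $D=0$, and every distribution with small enough $\xi$ gives $J=1$ on a ball about zero.

## IV. NUMERICAL STUDY

We first apply (3) to a distribution tested in [2], the uniform distribution on $[-0.3,-0.2]\cup[0.2,0.3]$. Here $\xi^2=19/300$ and $\rho^2=50/3$, so

$$
\lambda=(18/19)^{1/3}\approx0.982,\qquad b\approx0.249 .
$$

Whatever $d$ and $D$ may be, changing to $\pm b$ multiplies the asymptotic MSE by $\lambda^2\approx0.965$.

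We next show that symmetry cannot replace the star-shape condition. Let $p=2$, $d=(1,0)^\top$, and $D=I$. The formulas of [1, Proposition 2] give these values for $a=\alpha=1$, $\gamma=1/6$, $\sigma^2=16/3$, and the strongly convex loss $L(\theta)=\|\theta\|^2/2+(\sin8\theta_1-8\theta_1)/128$. Define

$$
Q=(90,110)\times(10,30),\qquad S=\{z:\ |z_1|<100,\ |z_1-5z_2|<0.1\}.
$$

The region $V=Q\cup(-Q)\cup S$ consists of two squares joined by a thin strip. It is open, connected, bounded, and symmetric, and it contains zero.

*Proposition 3:* For these $d$, $D$, and $V$, the maximum of $J$ over allowable distributions is attained and exceeds $0.1$, whereas every symmetric Bernoulli distribution has $J<0.07$.

*Proof:* Let $N_1,N_2$ be independent standard normal variables. For any $u>0$, the distribution $\pm u$ gives the limit $Z=(u^2+N_1/u,\ N_2/u)$.

Consider the squares. If $u\ge1$, reaching either square requires $|N_2|>10$, which has probability at most $0.01$ by Chebyshev's inequality. If $u<1$, both squares are at distance more than $89$ from the mean. The density at distance $r$ from the mean is $(u^2/2\pi)e^{-u^2r^2/2}\le1/(\pi er^2)$. The squares have total area $800$, so their probability is at most $800/(\pi e\,89^2)<0.02$.

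For the strip, note that $W=Z_1-5Z_2\sim N(u^2,26/u^2)$. If $u\le3$, bounding the density by its maximum gives $\Pr(|W|<0.1)\le0.6/\sqrt{52\pi}<0.05$. If $u>3$, Chebyshev's inequality gives $\Pr(|W|<0.1)\le26/(9\cdot8.9^2)<0.05$. Hence $J<0.07$ for every $u$.

On the other hand, every positive pair $(\xi,\rho)$ with $\xi\rho\ge1$ comes from an allowable distribution. Indeed, let $|\Delta|$ equal $cs$ or $c/s$ with equal probabilities, where $c^2=\xi/\rho$ and $(s^2+s^{-2})/2=\xi\rho$, and attach an independent symmetric sign. For $\xi=\rho=10$ the limit is $(100+10N_1,\ 10N_2)$, and the square $Q$ alone gives

$$
J\ge\Pr(|N_1|<1)\Pr(1<N_2<3)>0.68\cdot0.15>0.1 .
$$

Finally, $J$ is continuous on the closed set of positive pairs with $\xi\rho\ge1$. It is at most $\operatorname{vol}V/(2\pi\rho^2)$, and it tends to zero as $\xi\to\infty$, uniformly for bounded $\rho$. The pairs with $J\ge0.1$ therefore form a nonempty compact set, on which the maximum is attained. □

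## V. CONCLUDING REMARKS

Every allowable non-Bernoulli distribution has a Bernoulli replacement that multiplies the limiting SPSA error by $(\xi^2\rho^2)^{-1/3}<1$. In nondegenerate problems, this one fact gives Bernoulli optimality for the MSE and for the probability of any star-shaped region of finite positive volume. The replacement depends only on two moments of the original distribution, so it requires no knowledge of the loss function. Like the results of [2], these concern the limiting distribution and make no claim about a fixed number of iterations.
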